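# Large Multi-Input LQR Problems Need Only Θ(mn) Noise-Free Finite-Time Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Linear Quadratic Regulator (LQR) problems with $n$ states and $m\ge2$ inputs, in which the controllable system and the positive definite cost matrices are unknown. The only measurement is the exact finite-horizon cost of a static gain, summed over the canonical initial states. For every horizon $2\le T\le n/m$, we give a randomized algorithm that approximates the $T$-step Riccati gain to arbitrary precision from $O(mn+m^2T^2)$ measurements. Given a bound $c$ on the problem data and on the Riccati solution, a horizon $T=O(c^2\log(cm/\varepsilon))$ yields the infinite-horizon gain within $\varepsilon$. Hence $O(mn)$ measurements suffice when $n\ge mT^2$, with a constant independent of accuracy and conditioning. We prove that this order is optimal. The algorithm needs no stabilizing initial gain and does not identify the system, but the gains it tests may be destabilizing. Its core is an identity that extracts a policy-iteration step from two derivatives of the truncated cost.

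## I. Introduction

Methods that learn an LQR from experiments differ above all in what they measure. With input–state data one can run policy iteration [1], [2]. However, except in a degenerate case, such data determine the optimal gain only if they determine the system [3]. With scalar costs, the usual approach is to perturb the gain, estimate a gradient, and descend.

Randomized perturbations are analyzed in [4]–[6], mostly under sampled initial states. A stabilizing initialization can be avoided by discounting [7] or by time-varying policies [8]. Carnevale, Mimmo, and Notarstefano [9] proposed the deterministic setting that we adopt. There, system and cost matrices are unknown, and finite-time experiments from the canonical initial states return one exact truncated cost. Their extremum-seeking scheme steers a stabilizing gain to a prescribed neighborhood of the optimum.

These schemes pay for a gradient estimate at every iteration, and their iteration bounds grow with accuracy and conditioning. Even locally, accelerated descent with finite differences uses on the order of $mn\sqrt\kappa\log(1/\varepsilon)$ costs, where $\kappa$ is the condition number of the Hessian. For general objectives such a product is essentially unavoidable. Quadratics require $\Omega(\sqrt\kappa\log(1/\varepsilon))$ gradients [10], and related lower bounds for exact function values appear in [11], [12]. Newton-based extremum seeking [13] removes the conditioning from the local rate, but estimates a full Hessian. Identifying the problem means finding more than $n^2$ parameters.

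The main contribution of this paper is that, in the setting of [9], large multi-input problems can be solved for the price of a *constant number of gradients*. Our algorithm, ONE-step policy iteration LQR (ONE-LQR), approximates the $T$-step Riccati gain from $O(mn+m^2T^2)$ exact costs whenever $m\ge2$ and $2\le T\le n/m$. Accuracy and conditioning affect the count only through $T$, in a term that does not involve $n$. A matching lower bound settles the complexity as $\Theta(mn)$ when $n\ge mT^2$. To our knowledge, no earlier method for these measurements avoids both the iteration factor and the $n^2$ cost of identification.

The idea is to design a static gain that reproduces the optimal response to an input impulse, and under which one linear combination of the states stores the previous input perturbation. Dithering along this combination emulates delayed feedback. Comparing delayed and undelayed feedback then cancels the state covariance from the gradient. That a gain can be cheaper than a Riccati matrix is familiar from fast model-based recursions [14]. Prescribing a trajectory by static feedback is the device behind Heymann's lemma [15].

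Section II presents the identity, and Section III the problem. Section IV describes ONE-LQR and states its properties, which Section V proves. Section VI constructs the example behind the lower bound.

*Notation.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $e_i$ for canonical vectors, and $\operatorname{col}$ for vertical stacking. We set $\mathcal R_t:=\operatorname{range}[B,AB,\dots,A^{t-1}B]$ and $\mathcal R_0:=\{0\}$. In evaluation counts, $O(\cdot)$ hides absolute constants only.

## II. Preliminaries: A Policy-Iteration Identity for Truncated Costs

Consider $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and stage cost $x_t^\top Qx_t+u_t^\top Ru_t$, where $Q,R\succ0$. For a gain $K$, let $F:=A+BK$ and

$$J_T(K):=\operatorname{Tr}\sum_{t=0}^{T-1}(F^t)^\top(Q+K^\top RK)F^t. \tag{1}$$

Fix $T\ge2$. Write the input as $u_t=Kx_t+v_t$ and let $v:=\operatorname{col}(v_0,\dots,v_{T-1})$. The cost of the first $T$ stages has the form

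$$v^\top\mathcal H^Kv+2v^\top\mathcal G^Kx_0+x_0^\top P^Kx_0 .$$

Here $\mathcal H^K\succ0$ because, for $x_0=0$, the first nonzero $v_t$ equals $u_t$. With $E:=\operatorname{col}(I_m,0,\dots,0)$, define

$$K_T:=K-E^\top(\mathcal H^K)^{-1}\mathcal G^K,\qquad S:=\big(E^\top(\mathcal H^K)^{-1}E\big)^{-1}. \tag{2}$$

Neither matrix depends on $K$. Indeed, $K_Tx_0$ is the first optimal input of the $T$-stage problem, and $w^\top Sw$ is its least cost subject to $x_0=0$ and $u_0=w$. We call the trajectory attaining this cost the *optimal response to $w$*. It corresponds to $v=(\mathcal H^K)^{-1}ESw$.

Now fix $w\ne0$ and, for $k\in\mathbb R^n$, set

$$f(k):=\tfrac12J_T(K+wk^\top),\quad \xi_t:=F^{t-1}Bw,\quad H_{st}:=w^\top\mathcal H^K_{st}w,\quad g_t:=(\mathcal G^K_t)^\top w,$$

where blocks are indexed from $0$ to $T-1$. The gain $K+wk^\top$ produces $v_t=w\,y_t^\top x_0$, with

$$y_t=(F^\top)^tk+\sum_{j=1}^t(k^\top\xi_j)\,y_{t-j}. \tag{3}$$

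Summing the cost over $x_0=e_1,\dots,e_n$ gives

$$f(k)=f(0)+\frac12\sum_{s,t}H_{st}\,y_s^\top y_t+\sum_tg_t^\top y_t. \tag{4}$$

We impose two conditions on $K$. The algorithm will enforce both by design.

**Assumption 1 (Optimal Response).** The trajectory with $x_0=0$, $u_0=w$, and $u_t=Kx_t$ for $1\le t<T$ is the optimal response to $w$. ∎

**Assumption 2 (Input Register).** A vector $l$ satisfies $l^\top F=0$ and $l^\top Bw=1$. ∎

Under Assumption 2, the scalar $l^\top x_{t+1}$ records the perturbation applied along $w$ at time $t$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and set $r:=\sum_{t=1}^{T-1}(g_t^\top l)\,\xi_t$. Then*

$$K_T^\top Sw=K^\top Sw-\nabla f(0)+F\big(\nabla^2f(0)\,l-(w^\top Sw)\,l-r\big). \tag{5}$$

Appendix A contains the proof. No stability of $F$ is required, and no $n\times n$ matrix is inverted in (5).

## III. Problem Setup

### A. Data-Driven LQR Problem Setup

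We seek the infinite-horizon optimal gain

$$K^\star=-(R+B^\top P^\star B)^{-1}B^\top P^\star A,$$

where $P^\star$ is the stabilizing solution of the algebraic Riccati equation.

**Assumption 3 (System and Cost Matrices).** The pair $(A,B)$ is controllable, $Q$ and $R$ are symmetric positive definite, and $m\ge2$. ∎

**Assumption 4 (Available Measurements).** The matrices $A,B,Q,R$ are unknown and states are not observed. An *evaluation* takes a gain $K\in\mathbb R^{m\times n}$ and a finite horizon $t$, and returns $J_t(K)$. ∎

Up to the known factor $1/(2n)$, this is the oracle of [9], where one evaluation aggregates $n$ rollouts. We let the horizon vary between evaluations.

For $c\ge1$, let $\mathcal P_c$ be the class of problems satisfying Assumption 3 in which $A,B,Q,R,Q^{-1},R^{-1},P^\star$ have spectral norm at most $c$. Let $N^\star$ be the least number of evaluations with which some adaptive, possibly randomized, method achieves $\|\hat K-K^\star\|\le\varepsilon$ with probability at least $1/2$ on every problem in $\mathcal P_c$.

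### B. Model-Based Riccati Iteration for LQR

Let $P_t$ be the optimal cost matrix over $t$ stages, with $P_0=0$. Dynamic programming gives

$$K_T=-(R+B^\top P_{T-1}B)^{-1}B^\top P_{T-1}A.$$

This gain converges to $K^\star$ at a rate independent of $n$.

**Lemma 1 (Truncation Error).** *On $\mathcal P_c$, it holds $\|K_T-K^\star\|\le\sqrt m\,c^4(1-c^{-2})^{T-1}$.* ∎

Appendix B recalls the standard argument, in the style of [16]. Our task is therefore to compute $K_T$ from evaluations.

## IV. ONE-LQR: Algorithm Description and Complexity Properties

Algorithm 1 first measures $B$, $R$, and a few arrays whose size does not depend on $n$. For each of $m$ input directions, it then designs a gain satisfying Assumptions 1 and 2 and applies (5) once. Derivatives of a function $\varphi$ are estimated with dithers of amplitude $\delta$:

$$\begin{aligned}
(\nabla\varphi(k))_i&\approx\frac{\varphi(k+\delta e_i)-\varphi(k)}{\delta},\\
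(\nabla^2\varphi(k)d)_i&\approx\frac{\varphi(k+\delta e_i+\delta d)-\varphi(k+\delta e_i)-\varphi(k+\delta d)+\varphi(k)}{\delta^2}.
\end{aligned} \tag{6}$$

---

**Algorithm 1: ONE-LQR**

**Initialization.** Choose $T$ and $\delta$. Draw independent standard Gaussian vectors $p_1,\dots,p_n\in\mathbb R^n$ and $w_1,\dots,w_m\in\mathbb R^m$.

**Calibration phase.**

1. Determine $R$ and $B$ (Lemma 2).
2. Construct a reference gain $\bar K$, and determine $\bar{\mathcal H}:=\mathcal H^{\bar K}$ and $S$ (Lemma 3). Write $\bar F:=A+B\bar K$.
3. Determine $p_i^\top\bar F^{j-1}B$ for $1\le i,j\le T$ (Lemma 4).

**For** $w=w_1,\dots,w_m$, run the following three phases.

*Design phase.*

4. Compute $\sigma:=\bar{\mathcal H}^{-1}ESw$. Define, without computing them, the states $\xi_0=0$ and $\xi_{t+1}=\bar F\xi_t+B\sigma_t$ for $0\le t<T$.
5. From step 3, find $d_1,\dots,d_T\in\operatorname{span}\{p_1,\dots,p_T\}$ with $[d_1,\dots,d_T]^\top[\xi_1,\dots,\xi_T]=I_T$.
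6. Set
$$l:=d_1,\qquad K':=\bar K+\sum_{t=1}^{T-1}\sigma_td_t^\top,\qquad K:=K'-w\,l^\top(A+BK').$$

*Experiment phase.*

7. Estimate $\nabla f(0)$ and $\nabla^2f(0)l$ by (6), and estimate $r$ by Lemma 6.

*Optimization phase.*

8. Let $q(w)$ be the right-hand side of (5) with these estimates.

**Output.** Solve $\hat K^\top S[w_1,\dots,w_m]=[q(w_1),\dots,q(w_m)]$ for $\hat K$.

---

The products with $A$ in steps 6 and 8 are also obtained from evaluations, by Lemma 2. We can now state the main results.

**Theorem 2 (Properties of ONE-LQR).** *Let Assumptions 3 and 4 hold, and let $2\le T\le n/m$. With probability one, Algorithm 1 is well defined and there is a finite $C$, depending on the problem, on $T$, and on the random draws, such that the following hold for all $\delta\in(0,1]$.*

*(i) The algorithm makes at most $C_0(mn+m^2T^2)$ evaluations, where $C_0$ is an absolute constant. All horizons are at most $T+2$.*

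*(ii) Its output satisfies $\|\hat K-K_T\|\le C\delta$.*

*(iii) If $B$ has full column rank and each evaluation is corrupted by an error of size at most $\nu\le\delta^2/C$, then $\|\hat K-K_T\|\le C(\delta+\nu/\delta^2)$.* ∎

**Theorem 3 (Evaluation Complexity).** *Let $m\ge2$, $c\ge100$, $\varepsilon\in(0,1/4]$, and*

$$T_\varepsilon:=1+\big\lceil c^2\log(2\sqrt m\,c^4/\varepsilon)\big\rceil .$$

*If $n\ge mT_\varepsilon$, then*

$$\frac{mn}{4}\le N^\star\le C_0\big(mn+m^2T_\varepsilon^2\big).$$

*ONE-LQR attains the upper bound with success probability one. In particular, if $n\ge mT_\varepsilon^2$, then $N^\star=\Theta(mn)$ with absolute constants.* ∎

For fixed $m$ and $c$, the last statement covers accuracies down to $\exp(-\Theta(\sqrt n))$.

**Remark 1.** Since (1) is affine in $Q$, determining $Q$ takes at least $n(n+1)/2$ evaluations, even if $A,B,R$ are known. For $mT\ll n$, ONE-LQR therefore collects far too few data to identify the problem. ∎

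**Remark 2.** These results concern the number of measurements. The constant $C$ can be very large, and we claim no uniform tolerance to noise. Unlike in [9], tested gains need not be stabilizing, so the natural use is with a simulator. The case $m=1$ is not covered, because Lemma 2 uses two input directions. However, $B$ may be rank deficient in (i) and (ii). A single actuator is thus allowed if the cost also charges a second, unconnected input. ∎

## V. Analysis of ONE-LQR

Section V-A treats the calibration, and Section V-B the design and experiment phases. Section V-C combines them. The hypotheses of Theorem 2 hold throughout, and all statements hold with probability one. The lemmas are proved in Appendices C–G.

Replacing $(A,B)$ by $(-A,-B)$ changes neither the evaluations nor $K_T$ and $K^\star$. We may thus assume $p_1^\top Bw_1>0$. Moreover,

$$A^{t-1}Bw_a\notin\mathcal R_{t-1}\qquad(1\le t\le T,\ 1\le a\le m). \tag{7}$$

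Indeed, $\mathcal R_t=\mathcal R_{t-1}$ would force $\mathcal R_{t-1}=\mathbb R^n$ by controllability, whereas $m(t-1)<n$. Hence, for each $t$, the vectors violating (7) form a proper subspace of $\mathbb R^m$.

### A. Preliminary Calibration Results

**Lemma 2 (Two-Step Experiments).** *The matrices $R$ and $B$ are determined by $O(mn)$ evaluations of $J_1$ and $J_2$. Afterwards, for any given $y\in\mathbb R^n$, each of $Ay$ and $A^\top y$ is determined by $O(n)$ evaluations of $J_2$.* ∎

**Lemma 3 (Input Hessian).** *With $O(n+m^2T^2)$ further evaluations, one can construct a gain $\bar K$ and determine $\mathcal H^{\bar K}$.* ∎

**Lemma 4 (Markov Parameters).** *Given $K$, $k$, and $w$ with $k^\top Bw\ne0$, the numbers $k^\top(A+BK)^{j-1}Bw$ for $1\le j\le T$ are determined by $O(T)$ further evaluations of $J_T$, $J_{T+1}$, and $J_{T+2}$.* ∎

### B. Policy Design and Evaluation

**Lemma 5 (Designed Gain).** *Steps 4–6 are well defined. The resulting $K$ and $l$ satisfy Assumptions 1 and 2, and $\xi_t=F^{t-1}Bw$ for $1\le t\le T$.* ∎

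Computing $\xi_1,\dots,\xi_{T-1}$ one by one would take on the order of $nT$ evaluations. The next lemma obtains their combination $r$ directly.

**Lemma 6 (Correction Term).** *Let $\Omega(k):=f(k+d_T)+f(k-d_T)-2f(k)$. With $O(T^2)$ evaluations of $J_T$, one can find vectors $k^\circ$ and $k'$ such that*

$$r=\nabla^2\Omega(k^\circ)\,k'.$$

*Hence (6) estimates $r$ with $O(n)$ further evaluations.* ∎

### C. Proof of Theorem 2 and of the Upper Bound in Theorem 3

*Part (i).* Steps 1 and 2 take $O(mn+m^2T^2)$ evaluations. For step 3, apply Lemma 4 to the $mT$ pairs $(p_i,w_a)$. This is legitimate because $p_i^\top Bw_a\ne0$, and sufficient because the $w_a$ form a basis. It takes $O(mT^2)$ evaluations. Each of the $m$ passes through steps 4–8 takes $O(n+T^2)$, by Lemmas 2 and 6.

*Part (ii).* Suppose that the derivatives in step 7 were exact. Lemmas 5 and 6 and Theorem 1 would then give $q(w_a)=K_T^\top Sw_a$ for all $a$, and hence $\hat K=K_T$. The only approximations are the quotients (6). Since $f$ and $\Omega$ are polynomials, their errors are at most a constant times $\delta$. The output is an affine function of these quotients, with coefficients independent of $\delta$.

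*Part (iii).* Fix the random draws and the interpolation nodes. By Appendices C–G, every quantity that does not depend on $\delta$ results from a fixed finite sequence of operations of the following kinds:

- oracle calls, which are polynomial in the gain, and sums and products;
- divisions by nonzero numbers, signs of nonzero numbers, and square roots of positive numbers;
- inversions of nonsingular matrices.

The projector $B(B^\top B)^{-1}B^\top$ needed in Appendix D has this form because $B$ has full column rank. All these quantities are therefore analytic functions of the evaluation errors near zero, and they change by $O(\nu)$.

The quotients (6) are polynomials in $\delta$, the gain, and the dithers. They change by $O(\nu)$ through their arguments, uniformly in $\delta\le1$, and by $O(\nu/\delta^2)$ through their own evaluation errors. Finally, step 8 and the output step are Lipschitz in these estimates on bounded sets, and their other inputs change by $O(\nu)$. This proves the claim for large enough $C$.

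*Upper bound in Theorem 3.* Take $T=T_\varepsilon$, so that $\|K_T-K^\star\|\le\varepsilon/2$ by Lemma 1. All base gains, all dither directions, and $S$ can be computed before $\delta$ is chosen. With these fixed, Taylor's theorem bounds the constant in (ii) by a known continuous function of $(A,B,Q,R)$. Let $\bar C$ be its maximum over matrices of spectral norm at most $c$. The choice $\delta=\varepsilon/(2\bar C+1)$ gives $\|\hat K-K^\star\|\le\varepsilon$. ∎

## VI. Worst-Case Example: A Tracking Problem

This section proves the lower bound in Theorem 3. For $X\in\mathbb R^{(n-m)\times m}$, consider

$$A_0=\begin{bmatrix}\frac12I&0\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\I_m\end{bmatrix},\quad Q=\begin{bmatrix}65I&-4X\\-4X^\top&I_m\end{bmatrix},\quad R=I_m .$$

If $\|X\|^2\le2$, then $\frac12I\preceq Q\preceq71I$. Comparison with the zero input gives $\|P^\star\|_2<95$.

Let $z_t$ be the first block of the state. The terms of the total cost that contain $u_t$ are $2\|u_t\|^2-4z_t^\top Xu_t$. Therefore $K^\star=[X^\top\ 0]$.

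The matrices $A$ that make $(A,B)$ controllable are dense, and the stabilizing Riccati solution is continuous in the data [17]. By compactness, we can replace $A_0$ by one such $A$, independent of $X$, with the following property. Whenever $\|X\|^2\le2$, the problem belongs to $\mathcal P_c$ and $\|K^\star-[X^\top\ 0]\|\le1/4$.

Let $D:=m(n-m)$, and draw the entries of $X$ independently from $\mathcal N(0,1/D)$. Chebyshev's inequality gives $\mathbb P(\|X\|^2>2)\le2/D$. Any method meeting the definition of $N^\star$ thus provides an estimate $\hat X$ with

$$\mathbb P\big(\|\hat X-X\|\le\tfrac12\big)\ge\tfrac12-\tfrac1D. \tag{8}$$

Suppose that the method makes at most $D/2$ evaluations. Each is an affine function of $X$. Conditionally on the answers and on the method's random seed, $X$ is therefore Gaussian. Its covariance is $1/D$ times an orthogonal projector of rank at least $j:=\lceil D/2\rceil$.

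Among balls of a given radius, the one centered at the mean has the largest Gaussian measure [18]. Consequently,

$$\mathbb P\big(\|\hat X-X\|\le\tfrac12\big)\le\mathbb P\big(\chi_j^2\le D/4\big)\le\frac{2j}{(j-D/4)^2}\le\frac{16}{D}.$$

This contradicts (8), because $D>34$ under the hypotheses of Theorem 3. We conclude that $N^\star>D/2\ge mn/4$. ∎

## VII. Conclusions

We determined how many exact truncated costs are needed to solve a bounded, controllable, multi-input LQR problem whose state dimension is large relative to the required horizon. The answer is proportional to the number of entries of the gain. It is attained by designing, for each input direction, a gain from which a single policy-iteration step is measurable and yields the finite-horizon optimum in that direction. It remains open whether the same order is achievable for $m=1$, with stabilizing test gains only, or with a uniform tolerance to noise.

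## Appendix

### A. Proof of Theorem 1

Assumption 1 says that $Ew=(\mathcal H^K)^{-1}ESw$. Together with (2), this yields

$$H_{00}=w^\top Sw,\qquad H_{s0}=0\ \ (s\ge1),\qquad (K_T-K)^\top Sw=-g_0. \tag{9}$$

By (3),

$$y_t=(F^\top)^tk+\sum_{j=1}^t(k^\top\xi_j)(F^\top)^{t-j}k+O(\|k\|^3).$$

Substitution into (4) gives

$$\nabla f(0)=\sum_{t=0}^{T-1}F^tg_t,$$

$$\nabla^2f(0)=\sum_{s,t}H_{st}F^s(F^\top)^t+\sum_{1\le j\le t<T}\Big(\xi_jg_t^\top(F^\top)^{t-j}+F^{t-j}g_t\xi_j^\top\Big).$$

Assumption 2 gives $F^\top l=0$, $\xi_1^\top l=1$, and $\xi_j^\top l=0$ for $j\ge2$. Using also (9), we obtain

$$\nabla^2f(0)\,l=(w^\top Sw)\,l+r+\sum_{t=1}^{T-1}F^{t-1}g_t .$$

Multiplying the last sum by $F$ produces $\nabla f(0)-g_0$. The last identity in (9) now gives (5). ∎

### B. Proof of Lemma 1

We have $P_t\preceq P^\star$ and $Q\succeq c^{-2}P^\star$. Suppose that $P_t\succeq\alpha P^\star$ with $\alpha\in[0,1]$. Splitting the stage cost into fractions $\alpha$ and $1-\alpha$ in the Bellman recursion gives

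$$P_{t+1}\succeq\alpha P^\star+(1-\alpha)Q\succeq\big(\alpha+(1-\alpha)c^{-2}\big)P^\star .$$

By induction, $0\preceq P^\star-P_t\preceq(1-c^{-2})^tP^\star$.

Let $F^\star:=A+BK^\star$. From $RK^\star+B^\top P^\star F^\star=0$ we get

$$K_T-K^\star=(R+B^\top P_{T-1}B)^{-1}B^\top(P^\star-P_{T-1})F^\star .$$

Moreover, $cI\succeq P^\star\succeq(F^\star)^\top P^\star F^\star\succeq(F^\star)^\top F^\star/c$, so $\|F^\star\|_2\le c$. The claim follows because $K_T-K^\star$ has rank at most $m$. ∎

### C. Proof of Lemma 2

Since $J_1(we_1^\top)-J_1(0)=w^\top Rw$, the matrix $R$ takes $O(m^2)$ evaluations.

The function $J_2$ is a quartic polynomial in $K$. Its parts of degree three and four are

$$2\operatorname{Tr}(A^\top K^\top RKBK)\qquad\text{and}\qquad\|R^{1/2}KBK\|^2 .$$

Its restriction to a line or a plane is determined by at most $15$ evaluations.

On the line $K=s\,wk^\top$, the coefficient of $s^4$ is $(w^\top Rw)\|k\|^2(k^\top Bw)^2$. We can thus measure $(k^\top Bw)^2$. Let $\beta_{ia}:=p_i^\top Bw_a$, which is nonzero. We obtain $\beta_{11}>0$ as a square root. For $i\ge2$, polarization with $(k,w)=(p_i\pm p_1,w_1)$ gives $\beta_{i1}\beta_{11}$. For $a\ge2$, polarization with $(p_i,w_a\pm w_1)$ gives $\beta_{ia}\beta_{i1}$. This determines all $\beta_{ia}$, and hence $B$.

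Let $w'\neq0$ be the component of $w_2$ that is $R$-orthogonal to $w_1$. On the plane $K=s\,w_1y^\top+s'\,w'k^\top$, the coefficient of $s(s')^2$ is

$$2\,(w'^\top Rw')\,(k^\top Bw_1)\,(k^\top Ay).$$

So $k^\top Ay$ takes $O(1)$ evaluations whenever $k^\top Bw_1\ne0$. For arbitrary $k$, choose $\tau$ with $(k+\tau p_1)^\top Bw_1=1$, treat $k+\tau p_1$ and $p_1$ separately, and use linearity. Letting one of the two vectors range over $e_1,\dots,e_n$ gives the products with $A$ and $A^\top$. ∎

### D. Proof of Lemma 3

Compute $ABw_1$. By (7), its component orthogonal to $\operatorname{range}B$ is nonzero. Rescale this component to a vector $l_2$ with $l_2^\top ABw_1=1$. Set

$$l_1:=A^\top l_2,\qquad\bar K:=-w_1l_1^\top A,\qquad L:=[l_1\ l_2],\qquad\psi:=B^\top l_1 .$$

This takes $O(n)$ evaluations. We have $l_2^\top B=0$, $\psi^\top w_1=1$, $l_1^\top\bar F=0$, and $l_2^\top\bar F=l_1^\top$.

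For $\Theta\in\mathbb R^{m\times2}$, the gain $\bar K+\Theta L^\top$ therefore gives $L^\top x_{t+1}=ZL^\top x_t$, where $Z:=\operatorname{col}(\psi^\top\Theta,[1\ 0])$. Thus $v_t=\Theta Z^tL^\top x_0$. With $W:=L^\top L$ and $\Gamma_t:=\mathcal G_t^{\bar K}L$, the difference $J_T(\bar K+\Theta L^\top)-J_T(\bar K)$ equals

$$\Phi(\Theta)=\sum_{s,t}\operatorname{Tr}\big((\Theta Z^s)^\top\bar{\mathcal H}_{st}\Theta Z^tW\big)+2\sum_t\operatorname{Tr}\big((\Theta Z^t)^\top\Gamma_t\big).$$

This expression is linear in $(\bar{\mathcal H},\Gamma)$, with known coefficients. We show that the map $(\bar{\mathcal H},\Gamma)\mapsto\Phi$ is injective over all symmetric $\bar{\mathcal H}$ and all $\Gamma$.

Suppose that $\Phi\equiv0$. Take $a_1,a_2\in\mathbb R^m$ with $\psi^\top a_i=1$, and scalars $\theta_1\ne\theta_2$. Define $\Theta$ by $\Theta\operatorname{col}(\theta_i,1)=\theta_i^2a_i$. Then $\operatorname{col}(\theta_i,1)$ is an eigenvector of $Z$ with eigenvalue $\theta_i$, and

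$$(\theta_1-\theta_2)\,\Theta Z^t=\theta_1^{t+2}a_1[1\ \ {-\theta_2}]-\theta_2^{t+2}a_2[1\ \ {-\theta_1}]. \tag{10}$$

Hence the polynomial $(\theta_1-\theta_2)^2\Phi$ equals

$$-2\big(W_{11}-W_{12}(\theta_1+\theta_2)+W_{22}\theta_1\theta_2\big)\sum_{s,t}\theta_1^{s+2}\theta_2^{t+2}\,a_1^\top\bar{\mathcal H}_{st}a_2,$$

plus monomials of degree at most two in one of the two variables.

If some $a_1^\top\bar{\mathcal H}_{st}a_2$ were nonzero, choose such a pair $(s,t)$ with $s+t$ maximal. The coefficient of $\theta_1^{s+3}\theta_2^{t+3}$ would be $-2\|l_2\|^2a_1^\top\bar{\mathcal H}_{st}a_2\ne0$, a contradiction. The admissible $a_i$ span $\mathbb R^m$, so $\bar{\mathcal H}=0$.

By (10), the terms of $(\theta_1-\theta_2)\Phi$ of degree at least two in $\theta_1$ are then $2\sum_t\theta_1^{t+2}a_1^\top\Gamma_t\operatorname{col}(1,-\theta_2)$. Hence $\Gamma=0$ as well.

There are $M=mT(mT+1)/2+2mT$ unknowns. By injectivity, the determinant of the linear system given by $\Phi(\Theta_1),\dots,\Phi(\Theta_M)$ is a nonzero polynomial in the nodes $\Theta_i$. Independent Gaussian nodes therefore determine $\bar{\mathcal H}$. ∎

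### E. Proof of Lemma 4

Let $b:=Bw$, $h_j:=k^\top F^{j-1}b$, and $F_\lambda:=F+\lambda bk^\top$. The stage cost

$$\gamma_t(\lambda):=(J_{t+1}-J_t)(K+\lambda wk^\top)=\|N_\lambda F_\lambda^t\|^2,\qquad N_\lambda:=\operatorname{col}\big(Q^{1/2},R^{1/2}(K+\lambda wk^\top)\big),$$

is a polynomial of degree $2t+2$ with positive leading coefficient. We determine $\gamma_T$ and $\gamma_{T+1}$ by interpolation, with $O(T)$ evaluations.

The matrix $F_\lambda/\lambda=bk^\top+F/\lambda$ is an analytic perturbation of a matrix with the simple eigenvalue $h_1\ne0$. A simple eigenvalue and its spectral projector depend analytically on the perturbation [19]. So, as $\lambda\to+\infty$, the matrix $F_\lambda$ has an eigenvalue $\rho=\lambda h_1+O(1)$ with projector $\Pi_\lambda\to bk^\top/h_1$.

Moreover, $(F_\lambda/\lambda)(I-\Pi_\lambda)$ is analytic in $1/\lambda$ and vanishes at $1/\lambda=0$. It follows that $F_\lambda^t=\rho^t\Pi_\lambda+O(1)$. Both $\|N_\lambda\|$ and $\|N_\lambda\Pi_\lambda\|$ have exact order $\lambda$, so

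$$\gamma_t(\lambda)=\rho^{2t}\|N_\lambda\Pi_\lambda\|^2\big(1+O(\lambda^{-t})\big).$$

Consequently, the known function $\zeta(\lambda):=\operatorname{sign}(h_1)\sqrt{\gamma_T/\gamma_{T+1}}$ satisfies $\zeta=\rho^{-1}+O(\lambda^{-T-1})$. The eigenvalue equation $1=\lambda k^\top(\rho I-F)^{-1}b$ becomes

$$\lambda^{-1}=\sum_{j=1}^Th_j\,\zeta(\lambda)^j+O(\lambda^{-T-1}).$$

Since $\zeta$ is a power series in $1/\lambda$ starting with $1/(h_1\lambda)$, matching coefficients gives a nonsingular triangular system for $h_1,\dots,h_T$. ∎

### F. Proof of Lemma 5

The $\xi_t$ of step 4 are the states of the optimal response to $w$. They satisfy $\xi_t\in A^{t-1}Bw+\mathcal R_{t-1}$. By (7), $\xi_1,\dots,\xi_T$ are linearly independent.

Up to the sign normalization, these vectors do not depend on the $p_i$. The matrix $(p_i^\top\xi_t)_{i,t\le T}$ is therefore invertible. Its entries are known from $\sigma$ and step 3, so step 5 is well defined.

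For $1\le t<T$, we have $K'\xi_t=\bar K\xi_t+\sigma_t$, and thus $(A+BK')\xi_t=\xi_{t+1}$. Since $l^\top\xi_{t+1}=0$, it follows that $K\xi_t=K'\xi_t$. This proves Assumption 1 and the formula for $\xi_t$.

Finally, $l^\top Bw=l^\top\xi_1=1$, and $l^\top F=(1-l^\top Bw)\,l^\top(A+BK')=0$. ∎

### G. Proof of Lemma 6

We first determine $\eta_t:=g_t^\top l$. Under the gain $K$ and from $x_0=0$, the perturbation $v_s=w$ generates the optimal response delayed by $s$ steps. Hence the numbers

$$H_{st}=(\sigma^{(s)})^\top\bar{\mathcal H}\,\sigma^{(t)},\qquad\sigma^{(s)}:=\operatorname{col}(0,\dots,0,\sigma_0,\dots,\sigma_{T-1-s}),$$

are known. For $k=\theta l$, recursion (3) gives $y_t=\theta^{t+1}l$. Therefore

$$f(\theta l)=f(0)+\frac{\|l\|^2}{2}\sum_{s,t}H_{st}\theta^{s+t+2}+\sum_t\eta_t\theta^{t+1},$$

and $2T+1$ evaluations determine the $\eta_t$. With $\Xi:=[\xi_1,\dots,\xi_{T-1}]$ and $\eta:=\operatorname{col}(\eta_1,\dots,\eta_{T-1})$, we have $r=\Xi\eta$.

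Next, for arbitrary $k$, let $h:=\Xi^\top k$. Define $\alpha_0=1$ and $\alpha_t=\sum_{j=1}^th_j\alpha_{t-j}$. The map $h\mapsto\alpha=(\alpha_1,\dots,\alpha_{T-1})$ is a known polynomial bijection with unit triangular Jacobian. The solution of (3) is $y_t=\sum_{j=0}^t\alpha_j(F^\top)^{t-j}k$.

Since $\Xi^\top d_T=0$, replacing $k$ by $k\pm d_T$ leaves $\alpha$ unchanged. By (4),

$$\Omega(k)=\sum_{s,t}H_{st}\,\tilde y_s^\top\tilde y_t,\qquad\tilde y_t:=\sum_{j=0}^t\alpha_j(F^\top)^{t-j}d_T .$$

Thus $\Omega(k)=\omega(\Xi^\top k)$, where $\omega$ is a quadratic polynomial when expressed in $\alpha$. This quadratic has a positive definite Hessian. Indeed, $(H_{st})\succ0$, and the affine map $\alpha\mapsto\tilde y$ is injective because it is triangular with diagonal $d_T\ne0$.

Any prescribed $h$ is realized by $k=\sum_{t<T}h_td_t$. Hence $T(T+1)/2$ values of $\Omega$ determine $\omega$, its minimizer $h^\circ$, and the matrix $\nabla^2\omega(h^\circ)\succ0$. Choose $k^\circ$ and $k'$ in the span of $d_1,\dots,d_{T-1}$ with

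$$\Xi^\top k^\circ=h^\circ,\qquad\Xi^\top k'=\big(\nabla^2\omega(h^\circ)\big)^{-1}\eta .$$

Then $\nabla^2\Omega(k^\circ)k'=\Xi\,\nabla^2\omega(h^\circ)\,\Xi^\top k'=\Xi\eta=r$. ∎

## References

[1] G. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Autom. Control*, 1971.

[2] S. J. Bradtke, B. E. Ydstie, and A. G. Barto, "Adaptive linear quadratic control using policy iteration," *American Control Conference*, 1994.

[3] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, 2020.

[4] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[5] D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. L. Bartlett, and M. J. Wainwright, "Derivative-free methods for policy optimization: Guarantees for linear quadratic systems," *J. Mach. Learn. Res.*, 2020.

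[6] H. Mohammadi, M. Soltanolkotabi, and M. R. Jovanović, "On the linear convergence of random search for discrete-time LQR," *IEEE Control Syst. Lett.*, 2021.

[7] J. C. Perdomo, J. Umenberger, and M. Simchowitz, "Stabilizing dynamical systems via policy gradient methods," *NeurIPS*, 2021.

[8] X. Zhang and T. Başar, "Revisiting LQR control from the perspective of receding-horizon policy gradient," *IEEE Control Syst. Lett.*, 2023.

[9] G. Carnevale, N. Mimmo, and G. Notarstefano, "Data-driven LQR with finite-time experiments via extremum-seeking policy iteration," arXiv:2412.02758, 2024.

[10] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[11] W. Wu et al., "Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization," arXiv:2609.18728, 2026.

[12] Y. Dorn et al., "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems," arXiv:2610.00345, 2026.

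[13] A. Ghaffari, M. Krstić, and D. Nešić, "Multivariable Newton-based extremum seeking," *Automatica*, 2012.

[14] M. Morf, G. S. Sidhu, and T. Kailath, "Some new algorithms for recursive estimation in constant, linear, discrete-time systems," *IEEE Trans. Autom. Control*, 1974.

[15] M. Heymann, "Comments 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Autom. Control*, 1968.

[16] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, 2006.

[17] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

[18] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, 1955.

[19] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966, Ch. II.
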